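# A short proof of the weight and density bounds for polynomial threshold functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report gives a short, self-contained proof of a theorem of Oztop and Asada: every $n$-variable Boolean function is the sign of a polynomial with at most $0.75\times2^n$ monomials and integer coefficients of magnitude at most $2^{n2^{n-3}-2^{n-1}+4n}$. The proof removes monomials from an interpolating polynomial without increasing its weight, and then rounds. It uses no determinants, and it lowers the doubly exponential coefficient bound to $4^{n-1}$. The bounds for bent and sparse functions are also recovered with smaller coefficients.

## 1. Introduction

A polynomial threshold function (PTF) represents a Boolean function (BF) $f:\{-1,1\}^n\to\{-1,1\}$ as the sign of a real polynomial. Two natural costs of such a representation are the number of its monomials and, when the coefficients are integers, their size. The question treated here is how small both can be made at once.

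O'Donnell and Servedio [1] showed that $(1-1/O(n))2^n$ monomials always suffice. Oztop [2] lowered this to $0.75\times2^n$, and a recent account [3] still lists this as the best ratio known for all BFs. Amano [4] obtained $0.617\times2^n$ for almost all BFs. Oztop and Asada [5, Theorem 3] proved that the bound $0.75\times2^n$ can be met with integer coefficients of magnitude at most

$$2^{n2^{n-3}-2^{n-1}+4n}. \qquad \text{Eq. 1}$$

Theirs is the only earlier proof of this combined bound known to us. It parametrizes all sign representations of $f$ by positive vectors and proves that complementary blocks of a Hadamard matrix are invertible together. It then solves a linear system by Cramer's rule, estimates the solution with Hadamard's inequality and a divisibility lemma of Håstad [6], and carries the estimate back through the parametrization.

All of these steps can be avoided. We start from the exact interpolating polynomial, whose weight is already small, and shorten it in a way that never increases the weight. No inverse matrix is formed, so none has to be estimated. The representation obtained stays at distance at least 1 from zero on the cube, so integer coefficients come from rounding.

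The individual ingredients are known. The division of the inputs according to the effect of one variable, with interpolation on the smaller class, comes from [2], where it is expressed in matrix form. A related reduction to functions of few variables is used in [4]. The shortening step is the classical proof of Carathéodory's theorem [7], and the rounding step is standard [e.g. 8]. What this report adds is their combination, and every step is proved below.

## 2. Basic definitions and results

All polynomials are real and multilinear, and products are reduced by $x_i^2=1$. The notation is collected in Table 1.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $(x,y)$ | An input of $f$, with $x\in\{-1,1\}^{n-1}$, $y\in\{-1,1\}$ and $n\ge1$ |
| $\lVert p\rVert$ | The weight of the polynomial $p$ |
| $\lvert A\rvert$ | The number of elements of the set $A$ |

*Definition* (Length, weight). The length, or density, of a polynomial $p$ is the number of its non-zero coefficients. Its weight $\|p\|$ is the sum of their magnitudes. Note that $|p|\le\|p\|$ at every point of the cube.

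*Definition* (PTF representation). A polynomial $p$ is a PTF representation of $f$ if $fp>0$ at every point of the cube.

**Lemma 1.** *Every function $g:\{-1,1\}^k\to\{-1,0,1\}$ is given by a polynomial whose coefficients lie in $[-1,1]$ and whose weight is at most the number of points where $g\neq0$.*

*Proof.* Use the interpolation formula

$$g(x)=\sum_{z\in\{-1,1\}^k} g(z)\prod_{i=1}^k\frac{1+z_ix_i}{2}.$$

Each of the $2^k$ products has all its coefficients equal to $\pm2^{-k}$, and hence has weight 1. □

From now on we identify such a function with this polynomial.

## 3. Contributions

The main result is Theorem 2, whose complete proof consists of Lemma 1 and Sections 4 and 5. Sections 6 and 7 treat the two special classes considered in [5]. Table 2 compares the bounds.

*Table 2. Upper bounds on the magnitude of the integer coefficients at the given length.*

| Function class | Length at most | Bound in [5] | Bound here | Source |
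|---|---|---|---|---|
| All BFs | $0.75\times2^n$ | $2^{n2^{n-3}-2^{n-1}+4n}$ | $4^{n-1}$ | Theorem 2 |
| Bent | $0.75\times2^n$ | $2^n$ | $1$ | Theorem 3 |
| $m$-sparse | $2^{n-1}+\min(m,2^{n-2})$ | $2^{n+2-m}m^{(m+3)/2}$ | $(m+1)2^{n-1}$ | Theorem 4 |

## 4. A real PTF with length at most $0.75\times2^n$

Given an $n$-variable BF $f$, write

$$f(x,y)=g(x)+y\,h(x),\qquad g(x)=\frac{f(x,1)+f(x,-1)}2,\quad h(x)=\frac{f(x,1)-f(x,-1)}2. \qquad \text{Eq. 2}$$

At each $x$, one of $g(x)$ and $h(x)$ is $\pm1$ and the other is $0$. So the sets $A=\{x: g(x)\ne0\}$ and $B=\{x: h(x)\ne0\}$ partition $\{-1,1\}^{n-1}$. Put

$$a=\min(|A|,|B|)\le2^{n-2}.$$

**Theorem 1.** *There is a polynomial $p$ with $fp\ge1$ on the cube, length at most $2^{n-1}+a\le0.75\times2^n$, and coefficients of magnitude at most $a+1$.*

The proof rests on the following way of shortening a polynomial.

**Lemma 2** (Carathéodory's reduction). *For any polynomial $g$ and any set $A$ of points of the cube, there is a polynomial $u$ of length at most $|A|$ with $u=g$ on $A$ and $\|u\|\le\|g\|$.*

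*Proof.* Among the polynomials that agree with $g$ on $A$ and have weight at most $\|g\|$, let $u$ be a shortest one. Write $u=\sum_{i=1}^{\ell}c_i\mu_i$, where $c_i>0$ and the $\mu_i$ are distinct monomials with signs attached.

Suppose $\ell>|A|$. Then the $\mu_i$ are linearly dependent as functions on $A$, so $\sum d_i\mu_i=0$ on $A$ for some real $d_i$, not all zero. Negating them if necessary, we may assume $\sum d_i\ge0$. In particular some $d_i$ is positive. Let $t=\min\{c_i/d_i: d_i>0\}$. The numbers $c_i-td_i$ are non-negative, at least one of them is zero, and their sum is at most $\|u\|$. Thus $\sum(c_i-td_i)\mu_i$ agrees with $g$ on $A$, has weight at most $\|g\|$, and is shorter than $u$, a contradiction. □

***Proof of Theorem 1.*** Multiplying both $f$ and $p$ by $y$ exchanges $A$ with $B$, preserves $fp$, and only permutes the coefficients of $p$. So we may assume $|A|=a$.

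Lemma 1 gives $\|g\|\le a$. By Lemma 2 there is a polynomial $u(x)$ that agrees with $g$ on $A$ and has both length and weight at most $a$. Define

$$p(x,y)=u(x)+(a+1)\,y\,h(x). \qquad \text{Eq. 3}$$

- If $x\in A$, then $h=0$ and $u=g=f$, so $fp=1$.
- If $x\in B$, then $yh=f$ and $|u|\le\|u\|\le a$, so $fp\ge(a+1)-a=1$.

The two terms of Eq. 3 share no monomial. The first has at most $a$ non-zero coefficients, each of magnitude at most $a$. The second has at most $2^{n-1}$, each of magnitude at most $a+1$ by Lemma 1. □

## 5. Integer weights for PTFs with length at most $0.75\times2^n$

**Theorem 2.** *Every $n$-variable BF has a PTF representation of length at most $2^{n-1}+a\le0.75\times2^n$ whose coefficients are integers of magnitude at most $(a+1)2^{n-1}\le4^{n-1}$.*

*Proof.* Take $p$ from Theorem 1, and obtain $q$ by rounding each coefficient of $2^{n-1}p$ to a nearest integer. Zero coefficients stay zero, so the length does not grow. Fewer than $2^n$ coefficients change, each by at most $1/2$. Therefore, at every point of the cube,

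$$fq>2^{n-1}fp-2^{n-1}\ge0.$$

The coefficients of $2^{n-1}p$ are bounded in magnitude by the integer $(a+1)2^{n-1}$, and hence so are those of $q$. Finally, $a$ is an integer smaller than $2^{n-1}$, so $a+1\le2^{n-1}$. □

***Corollary to Theorem 2.*** *The bound of Eq. 1 holds for every $n\ge1$. Moreover, every $n$-variable BF has an integer PTF representation of length at most $0.75\times2^n$ and weight at most $0.75\times2^{3n-2}$.*

*Proof.* The exponent in Eq. 1 is $(n-4)2^{n-3}+4n\ge4n-1>2n-2$. The weight is at most the length times the largest coefficient magnitude. □

## 6. Bent functions with short PTFs and unit coefficients

For bent functions [9], Eq. 2 gives a short representation with no need for Lemma 2 or for rounding.

*Definition* (Bent function). A BF of $n$ variables, $n$ even, is bent if all $2^n$ coefficients of its polynomial are $\pm2^{-n/2}$.

**Theorem 3.** *Every $n$-variable bent function has a PTF representation of length at most $0.75\times2^n$ with coefficients in $\{-1,0,1\}$.*

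*Proof.* By Eq. 2, all coefficients of $g$ and $h$ are $\pm2^{-n/2}$. So for one choice of $\sigma\in\{-1,1\}$, at least half of the $2^{n-1}$ coefficients of $g+\sigma h$ vanish, and the rest are $\pm2^{1-n/2}$. Consequently,

$$q=2^{n/2-1}\,(g+\sigma h+2yh) \qquad \text{Eq. 4}$$

has coefficients in $\{-1,0,1\}$ and length at most $2^{n-2}+2^{n-1}$. The expression in parentheses equals $f$ when $x\in A$ and $2f\pm1$ when $x\in B$, so $fq>0$. □

*Remark.* The polynomial in Eq. 4 is the one constructed in [5, Theorem 4], divided by the common factor $2^{n/2}$ of its coefficients. Removing this factor shows that the bound $2^n$, which was thought there to be tight, can be replaced by 1.

## 7. Length and weight for sparse Boolean functions

The dependence of Theorem 2 on $a$ also covers functions that are nearly constant.

*Definition* (Sparse function). A BF is $m$-sparse if it takes its less frequent value at exactly $m$ inputs.

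**Theorem 4.** *Every $m$-sparse BF of $n$ variables has a PTF representation of length at most $2^{n-1}+\min(m,2^{n-2})$ with integer coefficients of magnitude at most $(m+1)2^{n-1}$.*

*Proof.* For each $x\in B$, the function takes its less frequent value at one of $(x,1)$ and $(x,-1)$. Hence $a\le|B|\le m$, and Theorem 2 applies. □

## 8. Conclusion

The combined weight and density theorem of [5] follows from one split, one linear dependence argument and one rounding. This route also shows that $O(n)$ bits per coefficient suffice at length $0.75\times2^n$, where Eq. 1 allows on the order of $n2^n$ bits. We chose the simplest estimate at each step and do not claim that $4^{n-1}$ is optimal. The smallest coefficient bound at this length, and the best worst-case density for large $n$, are not determined here.
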